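\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\links}{\emph{links()}}
\newcommand{\jump}{\emph{jump()}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Tight Query Bounds for Local PageRank Ranking\\ with a Fixed Damping Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many queries does it take to sort $k$ nodes of an $n$-node directed graph by PageRank, if a query may return a random node or all the neighbours of a node?
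For constant $k$, accuracy and confidence, the answer was known to lie between $\Omega(n^{2/3})$ and $O(n^{2/3}\log^{1/3}n)$.
We determine it up to constants that depend only on the damping factor.
Suppose that scores within a factor $1+\epsilon\le 2$ may be ordered arbitrarily, and that the error probability is at most $\eta\le 1/3$. For $k$ between $2$ and a small constant fraction of $n$, the worst-case number of queries is
\[
\Theta\Big(\min\Big\{n,\ \big(k\,n^2\,\epsilon^{-2}\log(k/\eta)\big)^{1/3}\Big\}\Big).
\]
We also obtain the tight bound when all outdegrees are at most $\Delta$ and the $k$ scores are at least $p$, for $p$ up to a small constant times $1/k$.
The lower bound holds under all the graph exploration models of Bressan, Peserico and Pretto, and in this range of parameters it exceeds theirs by factors polynomial in $k$ and $1/\epsilon$.
The upper bound is attained by one algorithm that knows none of $n$, $p$ and $\Delta$.
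In particular, approximating a single score with constant accuracy and confidence takes $\Theta(n^{2/3})$ queries.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Imagine having to compare the PageRank scores of some nodes of a large graph, through an interface that charges for every random node it supplies and for every list of neighbours it discloses.
What is the smallest possible charge, and how does it grow as one asks for more nodes, finer comparisons, or higher confidence?
Bressan, Peserico and Pretto~\cite{BPP16} proved that, for a constant number of nodes with scores $\Theta(p)$ and constant separation, a Monte Carlo algorithm with a constant advantage over guessing needs $\Omega(\min\{1/p,n^{2/3}\})$ queries. Their bound holds for a broad class of interfaces, which they call graph exploration models.
They later showed~\cite{BPP18a} that one score can be approximated within a factor $1\pm\epsilon$, with error probability $\eta$, using
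\begin{equation}
\label{eqn:old}
O\big(n^{2/3}\,\epsilon^{-2/3}\,\ln^{1/3}(n)\,\ln^{2/3}(1/\eta)\big)
\end{equation}
queries. These two results fix the exponent of $n$. They do not match even for constant $\epsilon$ and $\eta$, and they do not determine the role of $\epsilon$, of $\eta$, or of the number of nodes to rank.

We improve both bounds until they meet. Fix the damping factor. Consider the problem of ranking $k\geq 2$ nodes of score at least $p$, in a graph with outdegrees at most $\Delta$, with separation $\epsilon\in(0,1]$ and error probability $\eta\in(0,1/3]$. Let
\begin{equation}
\label{eqn:Q}
Q=\min\Big\{\,n,\ \ \frac{\lambda}{p},\ \ (k\lambda n^2)^{1/3},\ \ (k\lambda n\Delta)^{1/2}\Big\},
\qquad\text{where}\quad \lambda=\frac{\ln(k/\eta)}{\epsilon^2}.
\end{equation}
We give an algorithm that solves the problem with $O(Q)$ queries, without knowing $n$, $p$ or $\Delta$ (Theorem~\ref{thm:upper}).
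We then prove that $\Omega(Q)$ queries are necessary under every graph exploration model, provided that $1/n\le p\le c/k$ for a constant $c>0$ (Theorem~\ref{thm:lower}). Scores are never below $\Omega(1/n)$ and the smallest of $k$ scores is never above $1/k$, so this is the whole range of $p$ up to constant factors.

For small scores and unrestricted degrees, the lower bound thus grows from $n^{2/3}$ to $n^{2/3}k^{1/3}\epsilon^{-2/3}\ln^{1/3}(k/\eta)$, until it reaches $n$.
The upper bound is proportional to $k^{1/3}$, whereas running a single-node algorithm on each node costs a factor $k$. For example, ranking $\sqrt n$ nodes with constant $\epsilon$ and $\eta$ takes $\Theta(n^{5/6}\log^{1/3}n)$ queries.
For a single score, the factor $\ln^{1/3}(n)\ln^{2/3}(1/\eta)$ in~(\ref{eqn:old}) becomes $\ln^{1/3}(1/\eta)$, and the resulting bound is optimal as long as it is below $n$ (Corollary~\ref{cor:scores}).
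All our bounds count queries; we make no claim about running time.

\paragraph{Motivations and Related Work.}
The local approximation of a PageRank score was first studied by Chen et al.~\cite{CGS04}. Lower bounds for it were given by Bar-Yossef and Mashiach~\cite{BM08}, and the ranking version was formalized by Bressan and Pretto~\cite{BP11}.
By~\cite{BPP16}, a sublinear worst-case cost requires both a positive probability of error and some form of global access, such as random jumps. We therefore consider only algorithms that may use both.

Two techniques underlie most algorithms in the area. Random walks sample nodes in proportion to their scores~\cite{FRCS05,ALNO07}, and are efficient when the scores are large~\cite{BBCT14}; the bound $O(\lambda/p)$ for ranking is that of the algorithm SampleRank of~\cite{BPP16}. Backward exploration finds the nodes that contribute most to a given score~\cite{ABC08}.
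The two were combined by Lofgren et al.~\cite{LBGC14} for Personalized PageRank, and by Bressan et al.~\cite{BPP18a,BPP18} to obtain~(\ref{eqn:old}), which is the result closest to ours. In~\cite{BPP18} the $\tilde O(n^{2/3})$ bound is shown to be optimal up to a sublogarithmic factor.

Later work has concentrated on the weaker model in which a query returns a single arc. There, for one node and constant $\epsilon$ and $\eta$, Wang et al.~\cite{WWWY24} prove the bound $O(n^{1/2}\min\{\Delta_{\mathrm{in}}^{1/2},\Delta^{1/2},m^{1/4}\})$, where $m$ is the number of arcs and $\Delta_{\mathrm{in}}$ the maximum indegree. In that special case, this already gives the last term of~(\ref{eqn:Q}) as an upper bound. Thorup et al.~\cite{TWWY26} sharpen the dependence on $\Delta_{\mathrm{in}}$, and Thorup and Wang~\cite{TW25} prove instance optimality, up to polylogarithmic factors, on a large class of graphs. Lower bounds for that model reach $\Omega(n)$ on dense graphs, so they do not extend to queries that return whole neighbourhoods.

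Several of our ingredients come from earlier work.
Our estimator rests on the subgraph decomposition of~\cite[Lemma~5]{BPP18}. To our knowledge, the idea of querying random nodes in order to recognize parents of large outdegree also goes back to~\cite{BPP18a,BPP18}.
Doubling the budget of a bidirectional search appears in~\cite{WWWY24}, and our stopping rule is in the spirit of Dagum et al.~\cite{DKLR00}.
The proof of Lemma~\ref{lem:cover} adapts the maximal-set argument used to restore density in communication complexity (see~\cite[Section~3.3]{GPW17}).
Our hard instances reuse the strong ancestors, the high-outdegree decoys and the damping chains of~\cite{BPP16}. Yang et al.~\cite{YLPWL26} hide bits in the orientation of arcs to prove an $\Omega(\epsilon^{-2})$ bound for additive error, and the factor $\ln k$ arises for the same reason as in noisy decision trees~\cite{FRPU94}.
The new parts are an exploration rule that certifies the range of its estimator with no probability of error, an analysis of its cost that needs no union bound over the nodes, and a reduction that is tight in all the parameters of~(\ref{eqn:Q}) at once.

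\paragraph{Organization of the Paper.}
Sections~\ref{sec:pagerank} and~\ref{sec:model} fix the notation, the models and the problem. Section~\ref{sec:upper} develops the algorithm, and Section~\ref{sec:lower} gives the matching lower bound. All proofs are in the Appendix.

\section{PageRank}
\label{sec:pagerank}
Let $G$ be a directed graph on a set $V$ of $n$ nodes, possibly with self-loops but without parallel arcs. We write $\Gamma(u)$ for the set of children of $u$, and $\out(u)=|\Gamma(u)|$. The \emph{damping factor} $\alpha\in(0,1)$ is fixed, and all constants hidden by asymptotic notation depend on $\alpha$ only.

The \emph{weight} of a walk $u_0\to\dots\to u_t$, with $t\ge0$, is $\prod_{i<t}\alpha/\out(u_i)$. Let $Y(v)$ be the total weight of the walks that end in $v$. The PageRank score of $v$ is
\begin{equation}
\label{eqn:score}
P(v)=\frac{1-\alpha}{n}\,Y(v),\qquad\text{and}\qquad Y(v)=1+\alpha\sum_{w:\,v\in\Gamma(w)}\frac{Y(w)}{\out(w)}.
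\end{equation}
The scores sum to at most $1$, and to exactly $1$ if no node is \emph{dangling}, that is, childless. As in~\cite{BPP16}, we use~(\ref{eqn:score}) also when there are dangling nodes. Our hard instances have none.

\section{Graph Exploration, Local Algorithms, and Problem Definition}
\label{sec:model}
This section recalls from~\cite{BPP16} how the graph is accessed (Subsection~\ref{sub:models}) and what must be computed (Subsection~\ref{sub:problem}).

\subsection{Graph Exploration Models}
\label{sub:models}
A \emph{graph exploration model} is a collection of queries, and the \emph{cost} of an algorithm is the number of queries it makes. Our lower bounds use only the following consequence of~\cite[Property~1]{BPP16}.
\begin{property}
\label{pty:model}
Every query is either \emph{global} or \emph{local}. The (possibly random) answer to a global query does not depend on the arcs of $G$. A local query names a node $u$, and its answer depends on the arcs of $G$ only through those that enter or leave $u$.
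\end{property}
\noindent Our algorithm needs one query of each kind:
\begin{itemize}
\item $jump()$, whose answer is a uniformly random node, independent of all previous answers;
\item $links(u)$, whose answer is the list of the parents and the list of the children of $u$.
\end{itemize}
To \emph{query a node} means to call \links{} on it. Answers are stored, so no node is paid for twice.

\subsection{Local Computation of PageRank}
\label{sub:problem}
An instance consists of $G$ and of distinct \emph{target nodes} $v_1,\dots,v_k$. Given a \emph{separation} $\epsilon$, an ordering of the targets is a \emph{correct ranking} if it places $v_i$ above $v_j$ whenever $P(v_i)\ge(1+\epsilon)P(v_j)$. Throughout the paper $0<\epsilon\le1$, the error probability satisfies $0<\eta\le1/3$, and $\Delta\geq 1$ is an integer. Since $(1+\epsilon/4)/(1-\epsilon/4)<1+\epsilon$, sorting $(1\pm\epsilon/4)$-approximations of the scores gives a correct ranking.

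Our algorithm receives only $\alpha$, $\epsilon$, $\eta$ and the targets, and it queries only nodes that it has already discovered. Our lower bound allows the algorithm to know $V$ and all the parameters, and to query any node.

\section{An Optimal Monte Carlo Algorithm}
\label{sec:upper}
This section proves the upper bound. Any set of queried nodes yields an unbiased estimator of a score, together with a bound on its range (Subsection~\ref{sub:estimators}). A greedy exploration makes that range small (Subsection~\ref{sub:expand}). The final algorithm explores separately for each target, but shares the random nodes and the random walks among all of them (Subsection~\ref{sub:kernelrank}).

\subsection{Kernel Estimators}
\label{sub:estimators}
A \emph{sample} is a pair $(J,W)$ produced by the usual random walk~\cite{FRCS05,ALNO07}. The walk starts at $J=jump()$. At each node $u$ it queries $u$ and, with probability $1-\alpha$, ends with $W=u$. Otherwise it moves to a uniformly random child of $u$, or ends with $W=\bot$ if $u$ is dangling. By~(\ref{eqn:score}), $\Pr[W=w]=P(w)$ for every node $w$.
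\begin{definition}
An \emph{estimator} for $v$ with \emph{range} $M>0$ is a function $Z$ of a sample such that $0\le Z\le M$ always and $\E[Z]=P(v)$.
\end{definition}
\noindent The indicator $\one[W=v]$ is an estimator with range $1$. The number of samples needed is proportional to $M/P(v)$, so our aim is to reduce $M$.

Fix a target $v$ and a set $S\ni v$ of queried nodes, called a \emph{kernel} as in~\cite{BPP16}. For $u\in S$, let $y_S(u)$ be the total weight of the walks from $u$ to $v$ that stay in $S$, and let $Y_S=\sum_{u\in S}y_S(u)$. Then $1\le Y_S\le Y(v)$. For a node $w\notin S$ with at least one child in $S$, let
\[
r_S(w)=\frac{\alpha}{\out(w)}\sum_{u\in\Gamma(w)\cap S}y_S(u),
\qquad
\bar r_S(w)=\frac{\alpha}{|\Gamma(w)\cap S|}\sum_{u\in\Gamma(w)\cap S}y_S(u).
\]
Both quantities are $0$ on all other nodes and on $\bot$. Finally, let $\theta(S)=\max_w\bar r_S(w)$.

The value $r_S(w)$ involves the outdegree of $w$, which is unknown until $w$ is queried. The value $\bar r_S(w)$ is what it would be if $w$ had no children outside $S$. It is known without querying $w$, and it is never smaller than $r_S(w)$. This gives:
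\begin{lemma}
\label{lem:estimator}
For every kernel $S\ni v$ and every nonempty set $R$ of nodes,
\[
Z=\frac{(1-\alpha)Y_S}{|R|}\,\one[J\in R]+r_S(W)
\]
is an estimator for $v$ with range $M=Y_S/|R|+\theta(S)$. No further queries are needed to compute $M$, or to evaluate $Z$ on a sample that has been drawn.
\end{lemma}
\noindent The first term of $Z$ estimates $1/n$ by capture and recapture, which is why $n$ need not be known.

\subsection{Expanding the Kernel}
\label{sub:expand}
To reduce $\theta(S)$ we start from a set $R$ of random nodes, all of them queried. We then repeatedly add the node with the largest $\bar r_S$, together with a random child of it.
\begin{algorithm}[h]
\caption{Expand$(v,R,b)$}
\begin{algorithmic}
\State query $v$, and let $S_0\gets R\cup\{v\}$
\For{$t=0,\dots,b-1$}
  \State \textbf{if} $\theta(S_t)=0$ \textbf{then return} $S_t$
  \State query a node $w_t$ that maximizes $\bar r_{S_t}$
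  \State query a uniformly random child $u_t$ of $w_t$
  \State $S_{t+1}\gets S_t\cup\{w_t,u_t\}$
\EndFor
\State \Return a set $S\in\{S_0,\dots,S_b\}$ that minimizes $\theta(S)$
\end{algorithmic}
\end{algorithm}

A step is wasted when $w_t$ looks important only because few of its children have been seen. If $R$ comes from $q$ jumps, a node typically has about a fraction $q/n$ of its children in $R$, and such deceptive nodes are few in expectation. However, many nodes may share the same children, and they all become deceptive if $R$ misses those children. Their number is therefore not concentrated. The next lemma shows that, with very high probability, shared children are the only obstacle.
\begin{lemma}
\label{lem:cover}
Let $R$ be the set of nodes returned by $q$ calls to \jump, where $1\le q\le n$, and let $d=n/q$. Let $z:V\to[0,\infty)$ be a fixed function with $\sum_w z(w)=K>0$. Call $w$ \emph{deceptive} if
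\[
z(w)\le\frac{1}{32d}\qquad\text{and}\qquad \max\{1,|\Gamma(w)\cap R|\}<z(w)\out(w).
\]
With probability at least $1-e^{-K}$, there is a set $X$ of at most $8dK$ nodes such that all but at most $32dK$ deceptive nodes have more than half of their children in $X$.
\end{lemma}
\noindent This is the reason for querying the random child $u_t$. Expand does not know $X$. Yet a step wasted on a node whose children lie mostly in $X$ adds a new element of $X$ to the kernel with constant probability, and this can succeed at most $|X|$ times. Formally:
\begin{theorem}
\label{thm:expand}
Let $G$ have outdegrees at most $\Delta$, and let $R$ be the set of nodes returned by $q$ calls to \jump, where $1\le q\le n$. Let $K\ge1$, and let $b\ge128K\min\{n/q,\Delta\}$ be an integer. Then Expand$(v,R,b)$ makes at most $2b+1$ queries, and with probability at least $1-2e^{-K}$ it returns a kernel $S$ with $\theta(S)\le Y(v)/K$.
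\end{theorem}

\subsection{KernelRank}
\label{sub:kernelrank}
KernelRank works in rounds with a doubling budget $q$. For each target it keeps the estimator of smallest range found so far, and it stops when every estimate is large compared with the range of its estimator.
\begin{algorithm}[h]
\caption{KernelRank$(v_1,\dots,v_k,\epsilon,\eta)$}
\begin{algorithmic}[1]
\State $\ell\gets\ln(9k/\eta)$, \ $T\gets288\,\ell/\epsilon^2$, \ and $(Z_i,M_i)\gets(\one[W=v_i],1)$ for all $i$
\For{$q=k,2k,4k,\dots$}
  \State search backwards from the targets, querying at most $q$ nodes
  \If{the search has queried the targets and all their ancestors}
     \State compute every $Y(v_i)$ exactly and \Return the induced ranking \label{line:exact}
  \EndIf
  \State $R\gets$ the set of nodes returned by $q$ new calls to \jump; query all of them
  \For{$i=1,\dots,k$}
     \State $S\gets$ Expand$(v_i,R,q/k)$; build $(Z,M)$ from $S$ and $R$ as in Lemma~\ref{lem:estimator}
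     \State \textbf{if} $M<M_i$ \textbf{then} $(Z_i,M_i)\gets(Z,M)$
  \EndFor
  \State draw $q$ new samples, and let $\hat P_i$ be the average of $Z_i$ over them, for all $i$
  \State \textbf{if} $q\hat P_i\ge TM_i$ for all $i$ \textbf{then return} the ranking induced by $\hat P_1,\dots,\hat P_k$ \label{line:estimate}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $G$ have $n$ nodes and outdegrees at most $\Delta$, and let $v_1,\dots,v_k$, with $k\ge1$, have scores at least $p$. Let $\epsilon\in(0,1]$ and $\eta\in(0,1/3]$, and let $Q$ be as in~(\ref{eqn:Q}). With probability at least $1-\eta$, KernelRank:
\begin{enumerate}
\item stops after $O(Q)$ queries;
\item holds, when it stops, either the exact values $Y(v_i)$ or $(1\pm\epsilon/4)$-approximations of all the scores $P(v_i)$, and therefore returns a correct ranking.
\end{enumerate}
Its expected number of queries is also $O(Q)$.
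\end{theorem}
\noindent To see where~(\ref{eqn:Q}) comes from, note that $q$ samples suffice once the range is $O(Y(v)/K)$ with $K\approx\lambda n/q$. By Theorem~\ref{thm:expand}, reaching this range for all targets costs about $kK\min\{n/q,\Delta\}$ queries. Setting this equal to $q$ gives the last two terms of $Q$.

\section{Lower Bounds for All Graph Exploration Models}
\label{sec:lower}
This section shows that no choice of queries improves on KernelRank by more than a constant factor in the worst case. We first state a bound for counting the ones in many bit strings (Subsection~\ref{sub:counting}), and then encode the strings in a graph (Subsection~\ref{sub:stars}).

\subsection{Counting in Many Strings}
\label{sub:counting}
Suppose that each of $h$ strings contains either $B$ or $B+g$ ones. If $g$ is not much larger than $\sqrt{B}$, telling which is the case requires reading a constant fraction of the bits. The admissible gap grows with $h$, because all the answers must be right at once. Formally:
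\begin{lemma}
\label{lem:counting}
Let $h,B,g,D$ be positive integers, and let $\Lambda\ge1$, $\eta\in(0,1/3]$ and $L=\ln((h+1)/\eta)$. Assume that
\[
B+g\le\min\{D/4,\ \Lambda B\}\qquad\text{and}\qquad g^2\le\Lambda BL.
\]
Consider a randomized algorithm that adaptively reads bits from $h$ strings of length $D$, each containing either $B$ or $B+g$ ones. If on every such input it outputs all $h$ counts correctly with probability at least $1-\eta$, then on some input it reads $\Omega(hD/\Lambda)$ bits in expectation.
\end{lemma}

\subsection{From Counting to Ranking}
\label{sub:stars}
We represent a bit by a star with $d$ leaves whose centre is an ancestor of a target. If the bit is $1$, the leaves point to the centre, which passes weight $\Theta(d)$ towards the target. If the bit is $0$, the centre points to the leaves, as far as $\Delta$ permits, and for large $\Delta$ it passes on weight only $\Theta(1/d)$. Then a fraction $1/d^2$ of ones accounts for a constant share of the score, while a query reveals at most one bit.
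With about $\lambda$ ones per target, the graph has about $k\lambda d^2$ stars and $n\approx k\lambda d^3$ nodes. The number of stars is thus about $(k\lambda n^2)^{1/3}$, and by Lemma~\ref{lem:counting} a constant fraction of them must be inspected. Other choices of the parameters give the other terms of $Q$. Formally:
\begin{theorem}
\label{thm:lower}
For every $\alpha\in(0,1)$ there are constants $c,C>0$ with the following property. Let $n$, $k\ge2$ and $\Delta\ge1$ be integers, and let $\epsilon\in(0,1]$, $\eta\in(0,1/3]$ and $1/n\le p\le c/k$. There is a family of instances, all with the same $n$ nodes and the same $k$ targets, such that:
\begin{enumerate}
\item all outdegrees are between $1$ and $\Delta$;
\item all targets have score between $p$ and $Cp$;
\item under any model satisfying Property~\ref{pty:model}, an algorithm that returns a correct ranking with probability at least $1-\eta$ on each instance of the family makes $\Omega(Q)$ queries in expectation on one of them.
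\end{enumerate}
\end{theorem}
\noindent The bound also applies to algorithms that, with probability $1-\eta$, answer correctly within a given number of queries: it suffices to halt them when that number is reached.

For constant $k$, $\epsilon$ and $\eta$ and unrestricted degrees, $Q$ reduces to the bound $\min\{1/p,n^{2/3}\}$ of~\cite{BPP16}. That bound also covers constant separations above $1$, confidence just above $1/k!$, and instances whose targets are all pairwise separated. Theorem~\ref{thm:lower} does not address these cases.

The same characterization holds for the scores themselves, even for a single one.
\begin{corollary}
\label{cor:scores}
Let $k\ge1$, $\epsilon\in(0,1/4]$, $\eta\in(0,1/3]$ and $1/n\le p\le c/(2k)$, and suppose that $n$ is known. Consider graphs with outdegrees at most $\Delta$ and $k$ targets of score at least $p$. The optimal worst-case expected number of \jump{} and \links{} queries for computing $(1\pm\epsilon)$-approximations of all $k$ scores with probability $1-\eta$ is $\Theta(Q)$. In particular, for one arbitrary node of an arbitrary graph and all sufficiently large $n$, it is
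\[
\Theta\big(\min\big\{n,\ n^{2/3}\epsilon^{-2/3}\ln^{1/3}(1/\eta)\big\}\big).
\]
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}
For a fixed damping factor, and in the range of Theorem~\ref{thm:lower}, expression~(\ref{eqn:Q}) gives the Monte Carlo query complexity of local PageRank ranking up to constant factors. Random jumps and neighbour lists attain it, and no other queries satisfying Property~\ref{pty:model} do asymptotically better.

On the practical side, it pays to process targets together when queries are the scarce resource, since the worst-case cost grows at most as the cube root of $k\log k$. With no assumption on scores or degrees, that cost is sublinear exactly when $k\epsilon^{-2}\ln(k/\eta)=o(n)$.

On the theoretical side, we have not determined how the cost depends on $\alpha$ as $\alpha$ approaches $1$, nor how it changes under a bound on the indegrees. Our hard instances contain nodes of large indegree, so the second question needs a different construction.

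\appendix
\section{Appendix}

\subsection{Probability bounds}
\label{apx:chernoff}
We use three standard Chernoff bounds. If $\Sigma$ is a sum of independent random variables in $[0,1]$ and $\mu=\E[\Sigma]$, then for $0<\gamma\le1$ and $x\ge\mu$
\begin{equation}
\label{eqn:chernoff}
\Pr[|\Sigma-\mu|>\gamma\mu]\le2e^{-\gamma^2\mu/3},\qquad
\Pr[\Sigma\le\mu/2]\le e^{-\mu/8},\qquad
\Pr[\Sigma\ge x]\le(e\mu/x)^x.
\end{equation}
We also use the usual coupling for adaptive trials. If every trial succeeds with probability at least $\beta$ given the past, then the probability that $m$ trials take place and at most $x$ of these $m$ succeed is at most $\Pr[\Bin(m,\beta)\le x]$.

\subsection{Proof of Lemma~\ref{lem:estimator}}
\begin{proof}
A walk that ends in $v$ either stays in $S$, or has a last position at which it is outside $S$. In the second case it splits uniquely into a walk ending in some $w\notin S$, an arc from $w$ to some $u\in S$, and a walk from $u$ to $v$ within $S$. Weights multiply under concatenation, so
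\[
Y(v)=Y_S+\sum_{w\notin S}Y(w)\,r_S(w).
\]
This is the decomposition of~\cite[Lemma~5]{BPP18}. Multiplying by $(1-\alpha)/n$, and using $\Pr[J\in R]=|R|/n$ and $\Pr[W=w]=P(w)$, gives $\E[Z]=P(v)$. The range follows from $0\le r_S\le\bar r_S\le\theta(S)$.

The answers to \links{} on $S$ give the outdegrees of the nodes of $S$ and all the arcs entering them. These determine $y_S$, $Y_S$, $\bar r_S$ and $\theta(S)$. To evaluate $r_S(W)$ for $W\neq\bot$ we also need $\out(W)$, and $W$ was queried when the sample was drawn.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
We first bound an exponential moment. Fix $X\subseteq V$, and let $X'$ contain each element of $X$ with probability $1/2$, independently of each other and of $R$. Then
\begin{equation}
\label{eqn:moment}
\E\big[2^{-|R\cap X|}\big]=\Pr[R\cap X'=\emptyset]=\E\Big[\Big(1-\frac{|X'|}{n}\Big)^q\Big]\le\E\big[e^{-|X'|/d}\big]=\Big(\frac{1+e^{-1/d}}{2}\Big)^{|X|}\le e^{-|X|/(4d)},
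\end{equation}
where the last step uses $e^{-1/d}\le1-1/(2d)$ for $d\ge1$.

Let $\mathcal B$ be the event that no set $X$ as in the statement exists. It depends only on $R$. Suppose for a contradiction that $\Pr[\mathcal B]>e^{-K}$. Define
\[
\varphi(X)=e^{|X|/(8d)}\;\E\big[\one_{\mathcal B}\,2^{-|R\cap X|}\big],
\]
and fix a set $X$ that maximizes $\varphi$. Then $\varphi(X)\ge\varphi(\emptyset)>e^{-K}$, while $\varphi(X)\le e^{-|X|/(8d)}$ by~(\ref{eqn:moment}). Hence $|X|\le8dK$.

Let $\nu$ be the distribution obtained by reweighting that of $R$ in proportion to $\one_{\mathcal B}\,2^{-|R\cap X|}$. For every set $U$ disjoint from $X$, the maximality of $X$ gives
\[
\E_\nu\big[2^{-|R\cap U|}\big]=e^{-|U|/(8d)}\,\frac{\varphi(X\cup U)}{\varphi(X)}\le e^{-|U|/(8d)}.
\]
Now consider a node $w$ with at most half of its children in $X$. Write $o=\out(w)$ and $U=\Gamma(w)\setminus X$, so that $|U|\ge o/2$. If $z(w)o\le1$, then $w$ is never deceptive. Otherwise $w$ can be deceptive only if $|R\cap U|\le o/(32d)$, and Markov's inequality applied to $2^{-|R\cap U|}$ gives
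\[
\Pr\nolimits_\nu[w\text{ is deceptive}]\le2^{o/(32d)}\,e^{-o/(16d)}\le e^{-o/(32d)}\le\frac{32d}{o}\le32d\,z(w).
\]
So under $\nu$ the expected number of deceptive nodes with at most half of their children in $X$ is at most $32dK$. Some outcome $R$ in the support of $\nu$ therefore has at most $32dK$ such nodes, and for this outcome $X$ is as in the statement. But the support of $\nu$ is contained in $\mathcal B$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expand}}
\begin{proof}
The bound on the number of queries is immediate. Let $y(w)$ be the total weight of all walks from $w$ to $v$, and let $z(w)=Ky(w)/Y(v)$. The function $z$ is not random, and $\sum_wz(w)=K$.

Call step $t$ \emph{slow} if it is executed and $\theta(S_t)>Y(v)/K$. If the returned kernel has $\theta(S)>Y(v)/K$, then all $b$ steps are slow. Consider a slow step, and write $w=w_t$. Since $w\ne v$ and $y_{S_t}\le y$,
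\[
\alpha\sum_{u\in\Gamma(w)\cap S_t}y_{S_t}(u)\le\alpha\sum_{u\in\Gamma(w)}y(u)=\out(w)\,y(w).
\]
Together with $\bar r_{S_t}(w)>Y(v)/K$, this gives
\begin{equation}
\label{eqn:slow}
1\le|\Gamma(w)\cap S_t|<z(w)\out(w).
\end{equation}
The nodes $w_t$ are distinct, because $w_t\in S_{t+1}\setminus S_t$. By~(\ref{eqn:slow}) every slow step has $z(w_t)>1/\Delta$, so there are fewer than $\Delta K$ slow steps. This proves the theorem when $\Delta\le n/q$.

Otherwise let $d=n/q$, so that $b\ge128dK$. By Lemma~\ref{lem:cover}, a set $X$ as described there exists except with probability $e^{-K}$. Condition on an outcome $R$ for which it exists, and fix $X$. If a slow step has $z(w_t)\le1/(32d)$, then $w_t$ is deceptive, by~(\ref{eqn:slow}) and because $R\subseteq S_t$. Slow steps are therefore of three kinds:
\begin{enumerate}
\item those with $z(w_t)>1/(32d)$, which are at most $32dK$;
\item those where $w_t$ is deceptive and has at most half of its children in $X$, which are at most $32dK$;
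\item those where $w_t$ is deceptive and has more than half of its children in $X$.
\end{enumerate}
If all $b$ steps are slow, at least $m=\lceil64dK\rceil$ of them are of the third kind.

The kind of a step is determined before $u_t$ is drawn. In a step of the third kind, (\ref{eqn:slow}) shows that less than a fraction $1/32$ of the children of $w_t$ lie in $S_t$. Hence, given the past, $u_t\in X\setminus S_t$ with probability at least $1/2-1/32>2/5$. Each such success adds a new element of $X$ to the kernel, so there are at most $|X|\le8dK\le m/5$ successes in all. The probability of $m$ steps of the third kind is thus at most
\[
\Pr[\Bin(m,2/5)\le m/5]\le e^{-m/20}\le e^{-K}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If the algorithm stops at line~\ref{line:exact}, every walk that ends in a target lies among the queried nodes, so the values $Y(v_i)$ are exact. For the rest of the analysis, imagine that all rounds are executed whether or not the algorithm has stopped. The estimators depend on the sets $R$ and on the random choices of Expand, and are independent of the samples.

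\emph{Accuracy.} Fix a target $v_i$, and condition on its estimators in all rounds. In the round with budget $q$, the quantity $\Sigma=q\hat P_i/M_i$ is a sum of independent variables in $[0,1]$ with mean $\mu=qP(v_i)/M_i$. Since $q$ doubles and $M_i$ never increases, $\mu$ at least doubles from each round to the next. Call a round \emph{misleading} if $\Sigma\ge T$ and $|\Sigma-\mu|>\epsilon\mu/4$.

By~(\ref{eqn:chernoff}), a round with $\mu\le T/6$ is misleading with probability at most $(e\mu/T)^T\le2^{-T}\cdot6\mu/T$. These bounds sum to at most $2^{1-T}\le e^{-\ell}$. Number the other rounds $j=0,1,\dots$ in order. Round $j$ has $\mu\ge2^jT/6$, so it is misleading with probability at most $2e^{-\epsilon^2\mu/48}\le2e^{-2^j\ell}$. Since $\ell\ge3$, these bounds sum to at most $3e^{-\ell}$. Hence, except with probability $4ke^{-\ell}$, no round is misleading for any target. In that case, if the algorithm stops at line~\ref{line:estimate}, all its estimates are $(1\pm\epsilon/4)$-approximations.

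\emph{Termination.} Call a budget $q$ \emph{sufficient} if at least one of the following holds:
\[
\text{(a)}\ \ q\ge n;\qquad\text{(b)}\ \ q\ge\frac{2T}{p};\qquad\text{(c)}\ \ q^2\ge\frac{512\,kTn}{1-\alpha}\min\Big\{\frac nq,\Delta\Big\}.
\]
Each condition is preserved as $q$ grows. Let $q^*$ be the first sufficient budget among $k,2k,4k,\dots$ Since $\ell\le3\ln(k/\eta)$ we have $T=O(\lambda)$, and so $q^*=O(k+Q)$. Moreover $k\le Q$, because $k\le n$, $kp\le1$ and $\lambda\ge1$. Thus $q^*=O(Q)$.

We claim that, whatever happened in earlier rounds, a round with a sufficient budget fails to stop the algorithm with probability at most $4ke^{-\ell}$. Under (a) the backward search is completed, so assume $q<n$. Under (b) every target has $\mu\ge qp\ge2T$, since $M_i\le1$. Under (c), let
\[
K=\frac{4Tn}{(1-\alpha)q}.
\]
Condition (c) says that $q/k\ge128K\min\{n/q,\Delta\}$. In particular, $\ell\le T\le K\le q/128$. As long as fewer than $q/8$ distinct nodes have been drawn, a jump returns a new node with probability at least $7/8$. So $|R|\ge q/8\ge K$ except with probability $e^{-7q/64}\le e^{-\ell}$. By Theorem~\ref{thm:expand}, except with probability $2ke^{-\ell}$, the kernel of every target $v_i$ has $\theta(S)\le Y(v_i)/K$. When both events occur, Lemma~\ref{lem:estimator} gives $M_i\le2Y(v_i)/K$, and every target has
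\[
\mu\ge\frac{qP(v_i)K}{2Y(v_i)}=\frac{q(1-\alpha)K}{2n}=2T.
\]
Finally, a target with $\mu\ge2T$ fails the test of line~\ref{line:estimate} with probability at most $e^{-T/4}\le e^{-\ell}$. The total is at most $(1+3k)e^{-\ell}\le4ke^{-\ell}$, as claimed.

\emph{Cost.} Apart from the \links{} queries made by the walks, a round with budget $q$ makes at most $7q$ queries. The rounds up to $q^*$ therefore make $O(q^*)$ such queries, and start fewer than $2q^*$ walks. If $q^*\ge n$, these walks make at most $n\le q^*$ \links{} queries, because answers are stored. If $q^*<n$, then (b) or (c) holds, and each implies $q^*\ge T\ge2\ell$. Each visit to a node ends the current walk with probability at least $1-\alpha$. So the walks make more than $m=\lceil4q^*/(1-\alpha)\rceil$ visits with probability at most
\[
\Pr[\Bin(m,1-\alpha)\le2q^*]\le e^{-q^*/2}\le e^{-\ell}.
\]
Adding the three failure probabilities, both claims of the theorem hold except with probability $(8k+1)e^{-\ell}\le\eta$.

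For the expectation, note that $4ke^{-\ell}=4\eta/9<1/4$. The round with budget $2^jq^*$ is therefore reached with probability at most $4^{-j}$. Given that it is reached, a round with budget $q$ has expected cost $O(q)$. Summing over all rounds gives $O(q^*)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:counting}}
\begin{proof}
We may assume that $\eta\le10^{-4}$. Indeed, a constant number of repetitions and a majority vote reduce the error from $1/3$ to $10^{-4}$, and decreasing $\eta$ preserves the hypotheses.

Draw the strings independently. For each one, choose the count uniformly from $\{B,B+g\}$, and then place the ones uniformly at random. Let $m$ be the expected number of bits read, where we may assume that no bit is read twice. We suppose that $m\le hD/(1024\Lambda)$, and show that the error probability exceeds $\eta$.

Given the coins of the algorithm, a sequence of answers only fixes some bits of each string. So, given the coins and the answers received so far, the strings are still independent. Given also its count, the unread ones of a string are placed uniformly among its unread positions. Let $\pi_i$ be the conditional probability, given the coins and the answers so far, that string $i$ has $B+g$ ones.

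Call a string \emph{open} while fewer than $D/2$ of its bits have been read and fewer than $B/2$ ones have been found in it, and \emph{closed} afterwards. Let
\[
\Phi_i=-\ln\big(4\pi_i(1-\pi_i)\big)\ge0,
\]
with the convention that $\Phi_i$ is no longer updated after the read that closes string $i$. Initially $\Phi_i=0$.

Consider a read from an open string $i$, in which $t$ bits have been read and $j$ ones found. Depending on the count, the answer is $1$ with probability $\beta_0=(B-j)/(D-t)$ or $\beta_1=(B+g-j)/(D-t)$. We have
\[
\frac{B}{2D}\le\beta_0<\beta_1\le\frac{2(B+g)}{D}\le\frac12,\qquad\beta_1-\beta_0\le\frac{2g}{D}.
\]
Overall, the answer is $1$ with probability $\beta=(1-\pi_i)\beta_0+\pi_i\beta_1$. By Bayes' rule, $\Phi_i$ increases by $\ln\frac{\beta^2}{\beta_0\beta_1}$ if the answer is $1$, and by $\ln\frac{(1-\beta)^2}{(1-\beta_0)(1-\beta_1)}$ otherwise. Write $\KL$ for the relative entropy of two Bernoulli distributions, and recall that $\KL(x\|x')\le(x-x')^2/(x'(1-x'))$. The expected increase of $\Phi_i$ is
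\[
\KL(\beta\|\beta_0)+\KL(\beta\|\beta_1)\le2\cdot\frac{(2g/D)^2}{B/(4D)}=\frac{32g^2}{BD}\le\frac{32\Lambda L}{D}.
\]
Summing over the at most $hD$ reads, at the end of the execution we have $\E[\sum_i\Phi_i]\le32\Lambda Lm/D\le hL/32$.

Let $N$ be the final number of closed strings. A string is closed either by at least $D/2$ reads, or by at least $B/2$ ones returned by reads made while it was open. Each such read returns a one with probability at most $2\Lambda B/D$. Hence
\[
\E[N]\le\frac{2m}{D}+\frac2B\cdot\frac{2\Lambda Bm}{D}\le\frac{6\Lambda m}{D}\le\frac h{16}.
\]
By Markov's inequality, with probability at least $1/2$ the execution ends with both $\sum_i\Phi_i\le hL/8$ and $N\le h/4$. In that case at least $h/2$ strings are open and have $\Phi_i\le L/2$. For each of them,
\[
\min\{\pi_i,1-\pi_i\}\ge\pi_i(1-\pi_i)\ge\frac{e^{-L/2}}4=\frac14\sqrt{\frac{\eta}{h+1}}.
\]
By conditional independence, any output is then correct with conditional probability at most
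\[
\exp\Big(-\frac h8\sqrt{\frac\eta{h+1}}\Big)\le e^{-\sqrt\eta/16}\le1-\frac{\sqrt\eta}{32}.
\]
The error probability is thus at least $\sqrt\eta/64$, which exceeds $\eta$ because $\eta\le10^{-4}$. Therefore $m>hD/(1024\Lambda)$, and some input requires at least $m$ reads in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Parameters.} Let
\[
A=1+\frac1{1-\alpha}+\frac1\alpha,\qquad c=\Big(\frac{\alpha^2}{896A}\Big)^2,\qquad s=\frac nk,\qquad L=\ln\frac k\eta.
\]
By hypothesis, $1\le np\le cs$. Define
\[
B=\lfloor\min\{\lambda,cs\}\rfloor,\qquad
d=\Big\lceil\max\Big\{\Big(\frac sB\Big)^{1/3},\Big(\frac s{B\Delta}\Big)^{1/2},\frac{np}{\alpha^2B}\Big\}\Big\rceil,\qquad
D=\Big\lfloor\frac s{8d}\Big\rfloor,
\]
and $o=\min\{\Delta,d+1\}$. Then $B\ge1$, $d^2o\ge s/B$ and $\alpha^2Bd\ge np$. Let $f\ge0$ be the largest integer with $\alpha^{f+2}Bd\ge np$, so that
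\begin{equation}
\label{eqn:f}
\frac{np}{\alpha^2Bd}\le\alpha^f<\frac{np}{\alpha^3Bd}.
\end{equation}
Since $B\le cs$ and $np\le cs$,
\[
Bd\le B+\max\{B^{2/3}s^{1/3},(Bs)^{1/2},np/\alpha^2\}\le\frac{2\sqrt c}{\alpha^2}\,s=\frac s{448A}.
\]
In particular $s/(8d)\ge2$, and so
\begin{equation}
\label{eqn:D}
D\ge\frac s{16d}\ge28AB.
\end{equation}
By~(\ref{eqn:f}) we also have $\alpha^{-f}\le\alpha^2Bd$. Hence $f(1-\alpha)\le f\ln(1/\alpha)\le Bd$, which gives $f+1\le ABd\le s/448$.

\emph{The graph.} Each target $v_i$ has its own subgraph, determined by a string of $D$ bits. The subgraph contains a directed path of $f+1$ nodes. Its first node is called the \emph{hub}, and its last node is $v_i$, which has a self-loop. (For $f=0$ the hub is $v_i$.) For each bit there is also a \emph{star}, made of a centre and $d$ leaves. The centre always has an arc to the hub, and the other arcs of the star are as follows:
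\begin{itemize}
\item if the bit is $1$, every leaf has an arc to the centre;
\item if the bit is $0$, every leaf has a self-loop, and the centre has arcs to the first $o-1$ leaves.
\end{itemize}
The subgraph has $f+1+D(d+1)\le s/448+s/4\le s$ nodes. We take $k$ disjoint subgraphs, and bring the total to $n$ by adding nodes whose only arc is a self-loop. All outdegrees are $1$ or $o\le\Delta$, which proves the first claim.

\emph{The scores.} We apply the recurrence in~(\ref{eqn:score}). The centre of a star with bit $1$ has $Y=1+\alpha d$ and outdegree $1$. The centre of a star with bit $0$ has $Y=1$ and outdegree $o$. If the string has $j$ ones, the centres therefore contribute $\alpha D/o+aj$ to the recurrence at the hub, where
\[
a=\alpha\Big(1+\alpha d-\frac1o\Big)\in[\alpha^2d,\,2d].
\]
Let $\sigma=\sum_{t=0}^f\alpha^t\le1/(1-\alpha)$. Following the path, and accounting for the self-loop of $v_i$, we get
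\begin{equation}
\label{eqn:affine}
nP(v_i)=(1-\alpha)Y(v_i)=\sigma+\alpha^f\Big(\frac{\alpha D}o+aj\Big)=\alpha^fa\,(j+\kappa),
\qquad\text{where}\quad\kappa=\frac{\sigma\alpha^{-f}+\alpha D/o}{a}.
\end{equation}
We have $\alpha^{-f}\le\alpha^2Bd$ and $D/o\le s/(8do)\le Bd/8$. Hence $0<\kappa\le B/(1-\alpha)+B/(8\alpha)$, and $B+\kappa\le AB$.

Define three counts by $j_0=B$ and $j_{t+1}=j_t+\lfloor\epsilon(j_t+\kappa)\rfloor+1$ for $t=0,1$. Then
\begin{equation}
\label{eqn:levels}
j_{t+1}+\kappa>(1+\epsilon)(j_t+\kappa),\qquad j_1+\kappa\le3AB,\qquad j_2+\kappa\le7AB.
\end{equation}
By~(\ref{eqn:D}), $j_2\le D/4$. Our family consists of the instances in which $v_k$ has one fixed string with $j_1$ ones, while each of $v_1,\dots,v_{k-1}$ has an arbitrary string with $j_0$ or $j_2$ ones. By~(\ref{eqn:f}), (\ref{eqn:affine}) and~(\ref{eqn:levels}), every target satisfies
\[
np\le\alpha^f\cdot\alpha^2d\cdot B\le nP(v_i)\le\frac{np}{\alpha^3Bd}\cdot2d\cdot7AB.
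\]
This proves the second claim, with $C=14A/\alpha^3$.

\emph{The reduction.} By~(\ref{eqn:affine}) and~(\ref{eqn:levels}), a correct ranking places $v_i$ above $v_k$ if its string has $j_2$ ones, and below $v_k$ if it has $j_0$. A correct ranking therefore gives the counts of all the $k-1$ unknown strings.

The node set does not depend on these strings. The arcs entering or leaving a node of a star depend only on the bit of that star. The arcs entering or leaving any other node, hubs included, depend on no bit. By Property~\ref{pty:model}, every query can thus be answered by reading at most one bit.

We apply Lemma~\ref{lem:counting} with $h=k-1$, $g=j_2-j_0$ and $\Lambda=40A^2$. Its first hypothesis holds because $B+g=j_2\le\min\{D/4,7AB\}$. For the second, note that $g\le\epsilon AB+3\epsilon AB+2$, that $\epsilon^2B\le L$ and that $L\ge1$. Hence
\[
g^2\le32\epsilon^2A^2B^2+8\le40A^2BL.
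\]
By the lemma and~(\ref{eqn:D}), on some instance the algorithm makes $\Omega((k-1)D)=\Omega(n/d)$ queries in expectation.

It remains to compare $n/d$ with $Q$. The maximum in the definition of $d$ is at least $1$, so rounding it up at most doubles it. Therefore
\[
\frac nd\ge\frac12\min\Big\{(kBn^2)^{1/3},\ (kBn\Delta)^{1/2},\ \frac{\alpha^2B}p\Big\}.
\]
If $\lambda\le cs$, then $B\ge\lambda/2$ and the right-hand side is $\Omega(Q)$. Otherwise $B\ge cs/2$, so that $kB\ge cn/2$ and $B/p\ge n/2$. The right-hand side is then $\Omega(n)$, which is again $\Omega(Q)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scores}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. Knowledge of $n$ is needed only to turn the exact values $Y(v_i)$ of line~\ref{line:exact} into scores.

For the lower bound, $(1\pm\epsilon)$-approximations give a correct ranking for separation $4\epsilon\le1$, and replacing $\epsilon$ by $4\epsilon$ changes $Q$ by at most a constant factor. So Theorem~\ref{thm:lower} applies when $k\ge2$. When $k=1$, use its family with two targets. The score of $v_2$ is the same throughout that family, so an approximation of $P(v_1)$ alone gives the ranking.

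For the last statement, take $\Delta=n$. Use $p=(1-\alpha)/n$ in Theorem~\ref{thm:upper} and $p=1/n$ in the lower bound. In both cases the second and fourth terms of~(\ref{eqn:Q}) are at least $n$.
\end{proof}

\end{document}
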